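\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lsig}{\lambda_{\mathrm{sig}}}
\newcommand{\lmin}{\lambda_{\beta}^{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\beta}^{\mathrm{max}}}

\begin{document}
\title{Wasserstein contraction of nonlinear filters by conditioning on sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a signal with affine drift and constant diffusion coefficient, observed
through log-concave likelihoods, Whiteley proved that the filtering
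distribution is a Lipschitz function of the initial state in every Wasserstein
distance, with an explicit dimension-free constant. An elementary proof is
given, under the same hypotheses and with the same constant. Two posterior
paths are drawn independently, their laws are conditioned on their sum, and the
step is repeated. Each law then concentrates at its mode, and the theorem
reduces to an estimate for a system of linear equations. Neither stochastic
calculus nor Pr\'ekopa's theorem is needed. The argument also shows that the
best possible constant is determined by Kalman filters alone.
\end{abstract}

\section{Introduction}

\subsection{Setting}

Let the \emph{signal} $(X_t)_{t\geq0}$ be the $\R^p$-valued diffusion
\begin{equation}
\dd X_t=(\alpha+\beta X_t)\dd t+\sigma\dd B_t,\label{eq:sde}
\end{equation}
driven by a standard Brownian motion, with parameters $\alpha\in\R^p$,
$\beta\in\R^{p\times p}$ and $\sigma\geq0$. Fix $\Delta>0$. At each time
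$k\Delta$, $k\in\mathbb{N}_0$, an \emph{observation} $y_k$ in a measurable
space $\mathbb{Y}$ is recorded, with likelihood $g_k(X_{k\Delta},y_k)>0$.
Writing $\E_x$ for expectation when $X_0=x$, the \emph{filtering}
distributions are
\begin{equation}
\pi_k(x,y_{0:k},A)\coloneqq
\frac{\E_x\big[\mathbf{1}_A(X_{k\Delta})\prod_{j=0}^k g_j(X_{j\Delta},y_j)\big]}
{\E_x\big[\prod_{j=0}^k g_j(X_{j\Delta},y_j)\big]},
\qquad A\in\mathcal{B}(\R^p).\label{eq:filter}
\end{equation}
The observations are treated as fixed, and need not have been generated by the
model.

Filter stability concerns how quickly (\ref{eq:filter}) loses its dependence on
$x$; see \cite{crisan} for a survey. Rates derived from minorization conditions
usually deteriorate as $p$ grows. Whiteley \cite[Theorem 1]{whiteley} showed
that log-concave likelihoods give a Wasserstein rate in which $p$ does not
appear, for ergodic and nonergodic signals alike. The purpose of this note is to
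give a simpler proof of that result, which is restated as theorem
\ref{thm:main} below.

The proof in \cite{whiteley}, the only one known to us, factorizes the filter
into Markov kernels conditioned on future observations. Pr\'ekopa's theorem
\cite{prekopa} shows that the functions which effect this conditioning are
log-concave. Each kernel is then realized as a space-time $h$-transform of
(\ref{eq:sde}), whose generator has to be identified. A second, quantitative
application of Pr\'ekopa's theorem bounds the log-concavity of $h$ between
observation times, and finally two transformed diffusions are coupled
synchronously.

\subsection{Outline of the approach}

We work with the posterior law of the whole path
$(X_\Delta,\ldots,X_{k\Delta})$. Its density is explicit, and changing $x$
multiplies it by the exponential of an affine function. Draw one path from each
of two such posteriors, independently, and condition on their sum. The two
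conditional laws have the same structure as the original pair, but at half the
temperature. Repeating the step preserves both marginal laws and drives the
temperature to zero, so it is enough to compare \emph{modes}. The difference of
the modes solves a linear system, which is estimated using the Cauchy--Schwarz
inequality. No log-concave function has to be marginalized and no conditioned
diffusion has to be constructed. All that is used about (\ref{eq:sde}) is the
formula for its Gaussian transition law.

The ingredients have precedents. Passing from two variables to their sum and
difference is a classical device, used by Brascamp and Lieb \cite{bl} to prove
Pr\'ekopa's theorem and by Lieb \cite{lieb} to identify Gaussian extremizers.
Products of the form $f(z)f'(s-z)$ are the basis of Ball's convolution argument
for Brascamp--Lieb inequalities, see \cite{bcct}. Our sequence of conditional
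laws is a localization process in the sense of Chen and Eldan \cite{ce}. Modes
of log-concave path posteriors are studied in their own right in \cite{cr,wjd}.
The differential inequality in section \ref{sec:linear} is a deterministic
counterpart of the coupling estimate in \cite{whiteley}, taken along the
minimum-energy path of linear control theory.

The closest results to our coupling, proposition \ref{prop:coupling}, both rest
on diffusions. Khudiakova, Maas and Pedrotti \cite[Theorem 2.1]{kmp} bound the
$W_\infty$ distance between a strongly log-concave measure and a log-Lipschitz
perturbation of it using Langevin dynamics. Their bound can be applied to the
conditioned kernels of \cite{whiteley}, but that route keeps both stochastic
differential equations and Pr\'ekopa's theorem. Klartag and Lehec \cite{kl}
couple exponential tilts by running stochastic localization with a shared
Brownian motion. We have not seen repeated conditioning on sums used to couple
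tilts before.

\subsection{Notation and conventions}

Norms and inner products are Euclidean, and $\succeq$ is the positive
semidefinite order on symmetric matrices. When $e^{-F}$ is integrable on
$\R^N$, $\Pi[F]$ is the probability measure with density proportional to
$e^{-F}$. This is the case if $F\in C^2$ and $\Hess F\succeq cI$ for some
$c>0$, and then $F$ also has a unique minimizer. The image of a measure $\mu$
under a map $L$ is $L_{\#}\mu$. For $q\geq1$, the Wasserstein distance
$W_q(\mu,\nu)$ is the infimum of $(\E\|Z-Z'\|^q)^{1/q}$ over all pairs with
$Z\sim\mu$ and $Z'\sim\nu$. Primes never denote derivatives.

\section{Wasserstein distance between filters started from two points}

\subsection{Main result}

\begin{assumption}\label{as:g}
For all $k\in\mathbb{N}_0$ and $y\in\mathbb{Y}$, the function $g_k(\cdot,y)$ is
strictly positive and $C^2$, and
$x\mapsto-\log g_k(x,y)-\frac12\lambda_g(k,y)\|x\|^2$ is convex for some
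$\lambda_g(k,y)\in[0,\infty)$.
\end{assumption}

Let $\lsig$ be the least eigenvalue of $-(\beta+\beta^T)/2$, and let $\lmin(t)$
and $\lmax(t)$ be the least and greatest eigenvalues of
$e^{\beta t}(e^{\beta t})^T$.

\begin{thm}[{\cite[Theorem 1]{whiteley}}]\label{thm:main}
Under assumption \ref{as:g}, for all $q\geq1$, $k\geq1$,
$y_0,\ldots,y_k\in\mathbb{Y}$ and $x,x'\in\R^p$,
\begin{equation}
W_q\big(\pi_k(x,y_{0:k},\cdot),\pi_k(x',y_{0:k},\cdot)\big)\leq
\exp\Bigg[-\sum_{j=1}^k\int_0^\Delta\lambda(j,y_j,t)\dd t\Bigg]\|x-x'\|,
\label{eq:main}
\end{equation}
where
\[
\lambda(j,y,t)\coloneqq\lsig+
\frac{\sigma^2\lambda_g(j,y)\lmin(\Delta-t)}
{1+\sigma^2\lambda_g(j,y)\int_t^\Delta\lmax(\Delta-s)\dd s}.
\]
\end{thm}

\subsection{Proof of theorem \ref{thm:main}}

Fix $k$, $y_{0:k}$, $x$ and $x'$, and put
$\rho_j\coloneqq\exp[-\int_0^\Delta\lambda(j,y_j,t)\dd t]$. Since
$e^{\beta t}$ and its transpose have the same singular values, the definitions
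give
\begin{equation}
-\langle u,\beta u\rangle\geq\lsig\|u\|^2,\qquad
\|e^{\beta t}u\|^2\geq\lmin(t)\|u\|^2,\qquad u\in\R^p.\label{eq:spectral}
\end{equation}
If $\sigma=0$, the two filters are point masses at distance
$\|e^{\beta k\Delta}(x-x')\|$. The first inequality in (\ref{eq:spectral})
shows that $t\mapsto e^{2\lsig t}\|e^{\beta t}(x-x')\|^2$ is nonincreasing,
which gives (\ref{eq:main}).

From now on let $\sigma>0$, and set
\[
M\coloneqq e^{\beta\Delta},\qquad
a\coloneqq\int_0^\Delta e^{\beta s}\alpha\,\dd s,\qquad
\Sigma_t\coloneqq\sigma^2\int_0^te^{\beta s}(e^{\beta s})^T\dd s,\qquad
\Sigma\coloneqq\Sigma_\Delta.
\]
The transition law of the signal is $P_\Delta(u,\cdot)=\mathcal{N}(a+Mu,\Sigma)$,
and $\Sigma$ is positive definite. For $z=(z_1,\ldots,z_k)\in(\R^p)^k$ define
\begin{equation}
F_x(z)\coloneqq\frac12\sum_{j=1}^k\big\|\Sigma^{-1/2}(z_j-a-Mz_{j-1})\big\|^2
-\sum_{j=1}^k\log g_j(z_j,y_j),\qquad z_0\coloneqq x,\label{eq:F}
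\end{equation}
and let $L_jz\coloneqq z_j$. The factor $g_0(x,y_0)$ cancels in
(\ref{eq:filter}), so
\begin{equation}
\pi_k(x,y_{0:k},\cdot)=(L_k)_{\#}\Pi[F_x].\label{eq:marginal}
\end{equation}

Two properties can be read off from (\ref{eq:F}). First,
\begin{equation}
F_{x'}(z)=F_x(z)-\langle b,z\rangle+\text{const.},\qquad
b\coloneqq\big(\Sigma^{-1}M(x'-x),0,\ldots,0\big).\label{eq:b}
\end{equation}
Second, the quadratic term in (\ref{eq:F}) has a constant, positive definite
Hessian $K$, the inverse covariance matrix of
$(X_\Delta,\ldots,X_{k\Delta})$. By assumption \ref{as:g}, $\Hess F_x$ therefore
takes its values in the closed convex set
\begin{equation}
\mathcal{H}\coloneqq\big\{K+\mathrm{diag}(G_1,\ldots,G_k)\;:\;
G_j\succeq\lambda_g(j,y_j)I,\ 1\leq j\leq k\big\},\label{eq:H}
\end{equation}
where the blocks $G_j$ are symmetric $p\times p$ matrices. Every
$H\in\mathcal{H}$ satisfies $H\succeq K\succeq cI$, with $c>0$ the least
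eigenvalue of $K$.

The rest of the proof consists of two steps.
\begin{enumerate}
\item Proposition \ref{prop:coupling} in section \ref{sec:coupling} bounds the
distance between the $j$th marginals of $\Pi[F_x]$ and $\Pi[F_{x'}]$ by
$\sup_{H\in\mathcal{H}}\|L_jH^{-1}b\|$.
\item Proposition \ref{prop:linear} in section \ref{sec:linear} bounds this
supremum by $\rho_1\cdots\rho_j\|x-x'\|$.
\end{enumerate}
Together they give
\begin{equation}
W_q\big((L_j)_{\#}\Pi[F_x],(L_j)_{\#}\Pi[F_{x'}]\big)\leq
\rho_1\cdots\rho_j\|x-x'\|,\qquad1\leq j\leq k,\label{eq:allj}
\end{equation}
and by (\ref{eq:marginal}) the case $j=k$ is theorem \ref{thm:main}.

\subsection{A coupling by repeated conditioning on sums}\label{sec:coupling}

We need a standard, crude form of concentration around the mode.

\begin{lem}\label{lem:mode}
Let $F\in C^2(\R^N)$ satisfy $\Hess F\succeq cI$ with $c>0$, let $m$ be its
minimizer, and let $Z\sim\Pi[F]$. Then $\E\exp(c\|Z-m\|^2/4)\leq2^N$.
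\end{lem}

\begin{proof}
We may suppose that $m=0$ and $F(0)=0$. Then $F(z)\geq c\|z\|^2/2$, and
$F(z)/2\geq F(z/2)$ by convexity. Hence
\[
\int e^{c\|z\|^2/4-F(z)}\dd z\leq\int e^{-F(z)/2}\dd z
\leq\int e^{-F(z/2)}\dd z=2^N\int e^{-F(z)}\dd z.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:coupling}
Let $c>0$ and let $\mathcal{H}$ be any closed convex set of symmetric
$N\times N$ matrices $H\succeq cI$. Let $F\in C^2(\R^N)$ have its Hessian in
$\mathcal{H}$ at every point, and let $F'=F-\langle b,\cdot\rangle$ with
$b\in\R^N$. Then for every linear map $L:\R^N\to\R^p$ and every $q\geq1$,
\[
W_q\big(L_{\#}\Pi[F],L_{\#}\Pi[F']\big)\leq
r\coloneqq\sup_{H\in\mathcal{H}}\|LH^{-1}b\|.
\]
\end{prop}

\begin{proof}
Start from $F_0\coloneqq F$. In round $n=0,1,\ldots$, put
$F_n'\coloneqq F_n-\langle b,\cdot\rangle$, draw
\[
Z_n\sim\Pi[2^nF_n],\qquad Z_n'\sim\Pi[2^nF_n']
\]
independently given the earlier rounds, and set
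\[
S_n\coloneqq Z_n+Z_n',\qquad
F_{n+1}(z)\coloneqq\tfrac12\big[F_n(z)+F_n'(S_n-z)\big].
\]
The Hessian of $F_{n+1}$ is the average of two values of $\Hess F_n$, so every
$F_n$ has its Hessian in $\mathcal{H}$. The functions $F_n,F_n'$ and their
minimizers $m_n,m_n'$ depend only on $S_0,\ldots,S_{n-1}$, and do so
continuously.

\emph{The marginal laws do not change.} Given $S_0,\ldots,S_n$, the densities
of $Z_n$ and $Z_n'$ are proportional to
\[
\exp\big(-2^n[F_n(z)+F_n'(S_n-z)]\big)\qquad\text{and}\qquad
\exp\big(-2^n[F_n'(z)+F_n(S_n-z)]\big).
\]
The first bracket equals $2F_{n+1}(z)$ and the second equals
$2F_{n+1}'(z)+\langle b,S_n\rangle$. These are therefore the very laws from
which $Z_{n+1}$ and $Z_{n+1}'$ are drawn. By induction, the unconditional laws
are $Z_n\sim\Pi[F]$ and $Z_n'\sim\Pi[F']$ for every $n$.

\emph{The modes stay close.} We have $\nabla F_n(m_n)=0$ and
$\nabla F_n(m_n')=b$. Thus $b=H(m_n'-m_n)$, where $H\in\mathcal{H}$ is the
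average of $\Hess F_n$ along the segment from $m_n$ to $m_n'$. Consequently
$\|L(m_n'-m_n)\|\leq r$, and
\[
\|LZ_n-LZ_n'\|\leq r+\|L(Z_n-m_n)\|+\|L(Z_n'-m_n')\|.
\]

\emph{The samples approach the modes.} Lemma \ref{lem:mode}, applied to
$2^nF_n$ conditionally on $S_0,\ldots,S_{n-1}$, gives
$\E\exp(2^nc\|Z_n-m_n\|^2/4)\leq2^N$. So $2^{n/2}(Z_n-m_n)$ is bounded in
$L^q$, and the same holds for $2^{n/2}(Z_n'-m_n')$. Take $L^q$ norms in the
last display and let $n\to\infty$.
\end{proof}

\subsection{Quantifying the displacement of the mode}\label{sec:linear}

\begin{prop}\label{prop:linear}
Let $b$ and $\mathcal{H}$ be as in (\ref{eq:b}) and (\ref{eq:H}). For
$H\in\mathcal{H}$ put $(d_1,\ldots,d_k)\coloneqq H^{-1}b$ and
$d_0\coloneqq x'-x$. Then $\|d_j\|\leq\rho_j\|d_{j-1}\|$ for $1\leq j\leq k$.
\end{prop}

\begin{proof}
Write $H=K+\mathrm{diag}(G_1,\ldots,G_k)$. Define $w_1,\ldots,w_k$ by
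$Md_{j-1}=d_j+\Sigma w_j$, and let $w_{k+1}\coloneqq0$. Differentiating the
quadratic term of (\ref{eq:F}) shows that the $j$th block row of the equation
$H(d_1,\ldots,d_k)=b$ is
\[
w_j=G_jd_j+M^Tw_{j+1}.
\]
Hence $\langle w_k,d_k\rangle=\langle G_kd_k,d_k\rangle$, and for $j<k$,
\[
\langle w_j,d_j\rangle=\langle G_jd_j,d_j\rangle
+\langle w_{j+1},d_{j+1}\rangle+\langle w_{j+1},\Sigma w_{j+1}\rangle.
\]
By backward induction all these terms are nonnegative, and so
\begin{equation}
\langle w_j,d_j\rangle\geq\lambda_g(j,y_j)\|d_j\|^2,\qquad1\leq j\leq k.
\label{eq:monotone}
\end{equation}

Now fix $j$, abbreviate $d=d_j$, $w=w_j$, $\gamma=\lambda_g(j,y_j)$, and
consider the path
\[
u_t\coloneqq e^{-\beta t}(d+\Sigma_tw),\qquad0\leq t\leq\Delta,
\]
which runs from $u_0=d_j$ to $u_\Delta=d_{j-1}$. It satisfies
$\dot u_t=-\beta u_t+\sigma^2(e^{\beta t})^Tw$, so by (\ref{eq:spectral}) and
(\ref{eq:monotone}),
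\begin{equation}
\langle u_t,\dot u_t\rangle
=-\langle u_t,\beta u_t\rangle+\sigma^2\langle w,d+\Sigma_tw\rangle
\geq\lsig\|u_t\|^2+\sigma^2\big(\gamma\|d\|^2+\langle w,\Sigma_tw\rangle\big).
\label{eq:derivative}
\end{equation}
With $\Lambda_t\coloneqq\sigma^2\int_0^t\lmax(s)\dd s$ we have
$\Lambda_tI\succeq\Sigma_t\succeq0$, whence
$\|\Sigma_tw\|^2\leq\Lambda_t\langle w,\Sigma_tw\rangle$. Then
(\ref{eq:spectral}) and the Cauchy--Schwarz inequality give
\begin{align*}
\gamma\lmin(t)\|u_t\|^2\leq\gamma\|d+\Sigma_tw\|^2
&\leq\Big(\sqrt{\gamma}\,\|d\|
+\sqrt{\gamma\Lambda_t}\,\langle w,\Sigma_tw\rangle^{1/2}\Big)^2\\
&\leq(1+\gamma\Lambda_t)\big(\gamma\|d\|^2+\langle w,\Sigma_tw\rangle\big).
\end{align*}
Substituting this into (\ref{eq:derivative}),
\[
\frac12\frac{\dd}{\dd t}\|u_t\|^2\geq
\bigg(\lsig+\frac{\sigma^2\gamma\lmin(t)}{1+\gamma\Lambda_t}\bigg)\|u_t\|^2
=\lambda(j,y_j,\Delta-t)\|u_t\|^2.
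\]
Integrating this differential inequality over $[0,\Delta]$ yields
$\|u_\Delta\|\geq\rho_j^{-1}\|u_0\|$, as required.
\end{proof}

The proof of theorem \ref{thm:main} is now complete.

\subsection{Discussion of the proof}

\subsubsection{Why the dimension disappears}

The path-space dimension $N=kp$ and the eigenvalue $c$ enter only through lemma
\ref{lem:mode}. They affect the number of rounds needed for the samples to
approach the modes, but not the distance between the modes, which is all that
survives in the limit.

\subsubsection{Linear-Gaussian observations are the worst case}

Nothing is lost in proposition \ref{prop:coupling}. Every
$H\in\mathcal{H}$ is the constant Hessian of (\ref{eq:F}) for the likelihoods
$g_j(u,y_j)\propto\exp(-\frac12\|y_j-G_j^{1/2}u\|^2)$. The two filters are then
Kalman filters which differ by the translation $L_kH^{-1}b$, and their $W_q$
distance is the length of that vector. So for $\sigma>0$ and prescribed
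constants $\lambda_g(j,y_j)$, the supremum of the left hand side of
(\ref{eq:main}) over all observation models satisfying assumption \ref{as:g} is
exactly $\sup_{H\in\mathcal{H}}\|L_kH^{-1}b\|$, for every $q\geq1$.

\section{Smoothing distributions and general initial laws}

The second theorem of \cite{whiteley} treats general initial laws by
conditioning on the entire observation sequence. It is obtained there by
repeating the $h$-transform argument. We record that it also follows from
(\ref{eq:allj}) by letting the horizon tend to infinity. Fix
$(y_k)_{k\in\mathbb{N}_0}$, and for $0\leq k\leq\ell$ define
\[
\varphi_{k,\ell}(x)\coloneqq\E_x\prod_{j=k}^{\ell}g_j(X_{(j-k)\Delta},y_j),
\qquad
Q_{0,k}(x,A)\coloneqq
\E_x\Big[\mathbf{1}_A(X_{k\Delta})\prod_{j=0}^{k-1}g_j(X_{j\Delta},y_j)\Big].
\]

\begin{assumption}\label{as:phi}
There are constants $\varsigma_k\in(0,\infty)$ such that for all $k$ and $x$
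the limit
$\phi_k(x)\coloneqq\lim_{\ell\to\infty}
\varphi_{k,\ell}(x)/(\varsigma_k\cdots\varsigma_\ell)$
exists in $(0,\infty)$, and
$g_k(x,y_k)\int P_\Delta(x,\dd z)\phi_{k+1}(z)=\varsigma_k\phi_k(x)$.
\end{assumption}

This is implied by \cite[Assumption 2]{whiteley}, whose normalizing constants
factorize as $\varsigma_k\cdots\varsigma_\ell$. For a probability measure $\mu$
with $\int\phi_0\,\dd\mu<\infty$, the \emph{smoothing} distribution
$\pi_{k,\infty}^\mu$ is the normalization of the measure
$\phi_k(z)\int\mu(\dd x)Q_{0,k}(x,\dd z)$, whose mass is
$\varsigma_0\cdots\varsigma_{k-1}\int\phi_0\,\dd\mu$. The weighted distance
$W_{q,k}$ of \cite{whiteley} between the filters started from $\mu$ and $\nu$
equals $W_q(\pi_{k,\infty}^\mu,\pi_{k,\infty}^\nu)$.

\begin{thm}[{\cite[Theorem 2]{whiteley}}]
Under assumptions \ref{as:g} and \ref{as:phi}, for all $q\geq1$, $k\geq1$ and
all probability measures $\mu,\nu$ which integrate $\phi_0$,
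\[
W_q(\pi_{k,\infty}^\mu,\pi_{k,\infty}^\nu)\leq
\rho_1\cdots\rho_k\,W_q(\pi_{0,\infty}^\mu,\pi_{0,\infty}^\nu).
\]
\end{thm}

\begin{proof}
We use two standard facts \cite[Chapters 4 and 6]{villani}: $W_q$ is jointly
lower semicontinuous under weak convergence, and for a Markov kernel $T$ and a
coupling $\Gamma$ of $\eta$ and $\eta'$,
$W_q(\eta T,\eta'T)^q\leq\int W_q(T(x,\cdot),T(x',\cdot))^q\,\Gamma(\dd x,\dd x')$.

For $\ell\geq k$, the posterior law of $X_{k\Delta}$ given $X_0=x$ and
$y_{0:\ell}$ is $Q_{0,k}(x,\dd z)\varphi_{k,\ell}(z)/\varphi_{0,\ell}(x)$. It is
$\rho_1\cdots\rho_k$-Lipschitz in $x$ with respect to $W_q$, by (\ref{eq:allj})
with horizon $\ell$ if $\sigma>0$, and because it coincides with the filter if
$\sigma=0$. By assumption \ref{as:phi},
\[
T(x,\dd z)\coloneqq
\frac{Q_{0,k}(x,\dd z)\,\phi_k(z)}{\varsigma_0\cdots\varsigma_{k-1}\,\phi_0(x)}
\]
is a probability measure, and its density with respect to $Q_{0,k}(x,\cdot)$ is
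the pointwise limit of the posterior densities as $\ell\to\infty$. Scheff\'e's
lemma and the first fact show that $x\mapsto T(x,\cdot)$ is
$\rho_1\cdots\rho_k$-Lipschitz too. Since
$\pi_{k,\infty}^\mu=\pi_{0,\infty}^\mu T$, and likewise for $\nu$, the second
fact completes the proof.
\end{proof}

\end{document}
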